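\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\pprec}{\mathrel{\prec\mkern-7mu\prec}}
\let\phi=\varphi

\numberwithin{equation}{section}

\title[Linear spans in monotone independent elements]
{A short proof of the moment formula for $\alpha ab+\beta ba$
in monotone independent elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Banna and Tseng (2023) computed the moments of
$p_{\alpha,\beta}=\alpha ab+\beta ba$ for monotone independent elements
$a\prec b$. We derive their formula in a few lines from the definition of
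independence. After a scalar multiple of $a$ is moved from one summand to
the other, all but $k+1$ of the $2^k$ words in the expansion of
$p_{\alpha,\beta}^k$ have expectation zero, and the remaining expectations
form a geometric progression. The proof uses no matrices and no recursion,
and it holds for all complex $\alpha$ and $\beta$. When $a$ and $b$ are
infinitesimally monotone independent, the same expansion gives the
infinitesimal moments.
\end{abstract}

\maketitle

\section{Introduction}

A notion of independence in non-commutative probability is a rule for
recovering mixed moments from individual ones. Monotone independence, due to
Muraki \cite{M01}, is one of the five natural rules of this kind, the others
being the tensor, free, Boolean and anti-monotone ones \cite{M03}. It has an
infinitesimal version \cite{H11,PT21}, in which a second functional records
first order corrections.

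Sums and products of monotone independent elements are described by the
convolutions of Muraki \cite{M00} and Bercovici \cite{B05}. For any notion
of independence, the next polynomials to consider are the commutator
$i(ab-ba)$ and the anti-commutator $ab+ba$. For free variables these were
studied in \cite{NS98} and \cite{FMNS20} respectively, and for Boolean
independent variables in \cite{MT23}. A general method for polynomials in
conditionally free variables, based on Boolean cumulants and linearization,
is developed in \cite{CLS26}.

The monotone case was settled by Banna and Tseng \cite{BT23}. Let $a\prec b$
be monotone independent elements of a $*$-probability space $(\cC,\phi)$,
let $\alpha,\beta$ be non-zero complex numbers, and put
\[
p_{\alpha,\beta}=\alpha ab+\beta ba,\qquad x=\phi(b),\qquad
\gamma=\sqrt{(\alpha-\beta)^2x^2+4\alpha\beta\phi(b^2)}.
\]
Their main result, \cite[Theorem 3.1]{BT23}, states that for $k\geq1$
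\begin{equation}\label{eq:BT}
\phi(p_{\alpha,\beta}^k)=\frac{\phi(a^k)}{2^{k+1}\gamma}
\Big[\big((\alpha+\beta)x+\gamma\big)^{k+1}
-\big((\alpha+\beta)x-\gamma\big)^{k+1}\Big],
\end{equation}
where $\gamma\neq0$ is implicit. The purpose of this note is to give a
simpler proof of \eqref{eq:BT}. We do so in Theorem \ref{thm:main}, in a
form that also allows $\gamma=0$ or $\alpha\beta=0$. In Theorem
\ref{thm:inf} we recover in the same way the formula of
\cite[Theorem 4.2]{BT23} for infinitesimally monotone independent elements.

The earlier methods come from cyclic monotone independence. In that setting,
Collins, Hasebe and Sakuma \cite{CHS18} treated the commutator and the
anti-commutator by a direct combinatorial computation of moments. Arizmendi
and Celestino \cite{AC21} replaced this computation by a matrix argument,
which is the one adapted in \cite{BT23}. One writes $p_{\alpha,\beta}$ as a
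corner of a product of $2\times2$ matrices, extends the independence rule to
matrices, diagonalizes the resulting scalar matrix, and multiplies out
against its eigenvectors. The tensor model of Collins, Leid and Sakuma
\cite[Theorem 3.3]{CLS22} offers another route. After centering and
normalizing $b$, it again leaves the powers of a $2\times2$ matrix to be
computed.

Our approach is to expand $p_{\alpha,\beta}^k$ directly, in the spirit of
\cite{CHS18}, after one preliminary step. For every scalar $\lambda$,
\[
p_{\alpha,\beta}=au+va,\qquad\text{where }u=\alpha b-\lambda
\text{ and }v=\beta b+\lambda .
\]
We choose $\lambda$ so that $\phi(uv)=0$. Then only the words
$(va)^j(au)^{k-j}$ contribute, and \eqref{eq:BT} is the sum of a geometric
progression. This also explains the shape of the formula: $\gamma^2$ is the
discriminant of the equation for $\lambda$, and $k+1$ is the number of
remaining words. Shifting by scalars to make mixed moments vanish is a
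standard device, used for instance in \cite{CLS22}. The one point that we
believe to be new is to center the product $uv$ rather than its factors.

\tableofcontents

\section{Preliminaries}

\subsection{Monotone Independence}

Throughout, $(\cC,\phi)$ is a \emph{non-commutative probability space}: a
unital complex algebra together with a linear functional satisfying
$\phi(1)=1$. We identify a scalar $\lambda$ with $\lambda1\in\cC$.

\begin{defn}
Let $\cA$ and $\cB$ be subalgebras of $\cC$ with $1\in\cB$. The pair
$(\cA,\cB)$ is \emph{monotone independent}, written $\cA\prec\cB$, if
\begin{equation}\label{eq:mono}
\phi(b_0a_1b_1\cdots a_kb_k)=\phi(a_1\cdots a_k)\prod_{i=0}^k\phi(b_i)
\end{equation}
whenever $k\geq1$, $a_1,\dots,a_k\in\cA$ and $b_0,\dots,b_k\in\cB$. We write
$a\prec b$ if $a\in\cA$ and $b\in\cB$ for some such pair.
\end{defn}

We call $b_0,\dots,b_k$ the \emph{gaps} of the word in \eqref{eq:mono}. The
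hypothesis in \cite{BT23} is the case in which $(\cC,\phi)$ is a
$*$-probability space, $\cA$ is the $*$-algebra generated by $a$, and $\cB$
is the unital $*$-algebra generated by $b$. Our proofs need neither the
involution nor positivity.

\subsection{Infinitesimally Monotone Independence}

Let $\phi'$ be a second linear functional on $\cC$, with $\phi'(1)=0$.

\begin{defn}
A pair $\cA\prec\cB$ is \emph{infinitesimally monotone independent} if every
word as in \eqref{eq:mono} also satisfies
\begin{multline}\label{eq:infmono}
\phi'(b_0a_1b_1\cdots a_kb_k)=\phi'(a_1\cdots a_k)\prod_{i=0}^k\phi(b_i)\\
+\phi(a_1\cdots a_k)\sum_{l=0}^k\phi'(b_l)\prod_{i\neq l}\phi(b_i).
\end{multline}
We write $a\pprec b$ if $a\in\cA$ and $b\in\cB$ for some such pair.
\end{defn}

\section{Moments of Linear Spans in Monotone Independent Elements}
\label{sec:mono}

Fix $a,b\in\cC$ and $\alpha,\beta\in\bC$, and let
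$p_{\alpha,\beta}=\alpha ab+\beta ba$ and $x=\phi(b)$. Let $\gamma$ be
either square root of $(\alpha-\beta)^2x^2+4\alpha\beta\phi(b^2)$, and set
\[
r=\frac{(\alpha+\beta)x+\gamma}{2},\qquad
s=\frac{(\alpha+\beta)x-\gamma}{2}.
\]

\begin{thm}\label{thm:main}
Suppose that $a\prec b$. Then for every $k\geq1$,
\begin{equation}\label{eq:main}
\phi(p_{\alpha,\beta}^k)=\phi(a^k)\sum_{j=0}^k s^jr^{k-j}.
\end{equation}
In particular, \eqref{eq:BT} holds if $\gamma\neq0$, and
$\phi(p_{\alpha,\beta}^k)=(k+1)r^k\phi(a^k)$ if $\gamma=0$.
\end{thm}

For $(\alpha,\beta)=(1,1)$ the numbers $r,s$ are $x\pm\sqrt{\phi(b^2)}$, and
for $(\alpha,\beta)=(i,-i)$ they are $\pm\sqrt{\phi(b^2)-x^2}$. The theorem
therefore contains \cite[Corollary 3.3]{BT23}, in the following form.

\begin{cor}
If $a\prec b$, then for every $k\geq1$,
\begin{align*}
\phi\big((ab+ba)^k\big)&=\phi(a^k)\sum_{j=0}^k
\big(x-\sqrt{\phi(b^2)}\big)^j\big(x+\sqrt{\phi(b^2)}\big)^{k-j},\\
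\phi\big((i(ab-ba))^k\big)&=
\begin{cases}
\phi(a^k)\big(\phi(b^2)-x^2\big)^{k/2}&\text{for even }k,\\
0&\text{for odd }k.
\end{cases}
\end{align*}
\end{cor}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\lambda=\frac12\big((\alpha-\beta)x-\gamma\big)$, $u=\alpha b-\lambda$
and $v=\beta b+\lambda$. Then $p_{\alpha,\beta}=au+va$, $\phi(u)=r$,
$\phi(v)=s$, and, by the quadratic formula,
\[
\phi(uv)=\alpha\beta\phi(b^2)+(\alpha-\beta)x\lambda-\lambda^2=0 .
\]
Expand $(au+va)^k$ and apply \eqref{eq:mono} to each word. If a factor $au$
is immediately followed by a factor $va$, then the word has a gap $uv$, so
its expectation is zero. The other words are $(va)^j(au)^{k-j}$ for
$0\leq j\leq k$. Such a word has $j$ gaps $v$, one gap $1$ and $k-j$ gaps
$u$, so its expectation is $\phi(a^k)s^jr^{k-j}$. This proves
\eqref{eq:main}. Since $r-s=\gamma$, the sum in \eqref{eq:main} equals
$(r^{k+1}-s^{k+1})/\gamma$ if $\gamma\neq0$, and $(k+1)r^k$ if $\gamma=0$.
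\end{proof}

\begin{rem}
The numbers $r$ and $s$ are the eigenvalues of the matrix that is
diagonalized in \cite{BT23}. In that language, the shift by $\lambda$ makes
the matrix triangular before any power is taken. This is why no eigenvectors
have to be computed, and why \eqref{eq:main} is reached without dividing by
$\alpha\beta$ or $\gamma$.
\end{rem}

In a $*$-probability space, \eqref{eq:main} gives the whole $*$-distribution
of $p_{\alpha,\beta}$ whenever this element is self-adjoint. Otherwise there
are also mixed moments with
$p_{\alpha,\beta}^*=a^*(\bar\beta b^*)+(\bar\alpha b^*)a^*$. These are not
part of \eqref{eq:BT}, but for completeness we note that ordinary centering
determines them under the hypothesis of \cite{BT23}. Indeed, both
$p_{\alpha,\beta}$ and its adjoint then have the form considered below.

\begin{prop}
Suppose that $\cA\prec\cB$. For $1\leq j\leq k$, let $p_j=a_ju_j+v_ja_j$
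with $a_j\in\cA$ and $u_j,v_j\in\cB$. Set $\sigma_j=\phi(u_j)+\phi(v_j)$
and, for $j\geq2$, $\tau_j=\phi(u_{j-1}v_j)-\phi(u_{j-1})\phi(v_j)$. Then
\[
\phi(p_1\cdots p_k)=\phi(a_1\cdots a_k)K_k,
\]
where $K_0=1$, $K_1=\sigma_1$ and $K_j=\sigma_jK_{j-1}+\tau_jK_{j-2}$ for
$j\geq2$.
\end{prop}

\begin{proof}
Write $c^\circ=c-\phi(c)$, so that
$p_j=\sigma_ja_j+a_ju_j^\circ+v_j^\circ a_j$, and expand $p_1\cdots p_k$. By
\eqref{eq:mono}, a word has expectation zero if one of its gaps consists of
a single centered factor. The other words are the concatenations of blocks
$\sigma_ja_j$ and $a_{j-1}u_{j-1}^\circ v_j^\circ a_j$. Give these blocks
the weights $\sigma_j$ and $\phi(u_{j-1}^\circ v_j^\circ)=\tau_j$. The
expectation of a concatenation is $\phi(a_1\cdots a_k)$ times the product of
its weights. Sorting by the last block shows that the sum of these products
satisfies the recursion and initial conditions defining $K_k$. (This last
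step is Euler's rule for continuants; see \cite[Section 6.7]{GKP}.)
\end{proof}

\section{Moments of Linear Spans in Infinitesimally Monotone Independent
Elements}

The same shift computes $\phi'(p_{\alpha,\beta}^k)$. The only change is that
words with exactly one gap $uv$ now contribute. In particular, we do not
need the passage to independence over upper triangular matrices \cite{PT21}
that is used in \cite{BT23}. We keep the notation of Section \ref{sec:mono}
and set
\[
y=\phi'(b),\qquad \omega=(\alpha-\beta)^2xy+2\alpha\beta\phi'(b^2).
\]
For fixed $k\geq1$, let $h=\sum_{j=0}^ks^jr^{k-j}$. We write $h_r$, $h_s$
and $h_{rs}$ for its partial derivatives as a polynomial in two independent
variables, evaluated at $(r,s)$.

\begin{thm}\label{thm:inf}
Suppose that $a\pprec b$. Then for every $k\geq1$,
\begin{equation}\label{eq:inf}
\phi'(p_{\alpha,\beta}^k)=\phi'(a^k)\,h
+\frac{\phi(a^k)}{2}\Big[(\alpha+\beta)y\,(h_r+h_s)+\omega\,h_{rs}\Big].
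\end{equation}
If $\gamma\neq0$, this is the formula of \cite[Theorem 4.2]{BT23}, namely
\begin{multline}\label{eq:infBT}
\phi'(p_{\alpha,\beta}^k)=\phi'(a^k)\,\frac{r^{k+1}-s^{k+1}}{\gamma}\\
+\frac{\phi(a^k)}{2\gamma}\Big[(\alpha+\beta)
\Big((k+1)y-\frac{x\omega}{\gamma^2}\Big)(r^k-s^k)
+\frac{k\omega}{\gamma}(r^k+s^k)\Big].
\end{multline}
\end{thm}

\begin{proof}
Take $\lambda$, $u$ and $v$ as in the proof of Theorem \ref{thm:main}. Since
$\phi'(1)=0$, we have $\phi'(u)=\alpha y$, $\phi'(v)=\beta y$ and
\[
\phi'(uv)=\alpha\beta\phi'(b^2)+(\alpha-\beta)\lambda y
=\tfrac12\big(\omega-(\alpha-\beta)\gamma y\big).
\]
Expand $(au+va)^k$ and apply \eqref{eq:infmono}, recalling that
$\phi(uv)=0$. Words with two or more gaps $uv$ contribute nothing. The words
$(va)^j(au)^{k-j}$, which have no such gap, contribute in total
\[
\phi'(a^k)\,h+\phi(a^k)(\alpha y\,h_r+\beta y\,h_s).
\]
The words with exactly one gap $uv$ are
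\[
(va)^i(au)^{l+1}(va)^{m+1}(au)^n,\qquad i,l,m,n\geq0,\quad i+l+m+n=k-2.
\]
For $1\leq j\leq k-1$, exactly $j(k-j)$ of them have $i+m=j-1$, and each of
these contributes $\phi(a^k)\phi'(uv)s^{j-1}r^{k-j-1}$. Summing over $j$
gives $\phi(a^k)\phi'(uv)h_{rs}$. Hence
\begin{equation}\label{eq:sum}
\phi'(p_{\alpha,\beta}^k)=\phi'(a^k)\,h
+\phi(a^k)\big[\alpha y\,h_r+\beta y\,h_s+\phi'(uv)\,h_{rs}\big].
\end{equation}

Differentiating the polynomial identity $(r-s)h=r^{k+1}-s^{k+1}$ gives
\[
\gamma h_r=(k+1)r^k-h,\qquad \gamma h_s=h-(k+1)s^k,\qquad
\gamma h_{rs}=h_r-h_s .
\]
The third identity and the value of $\phi'(uv)$ turn \eqref{eq:sum} into
\eqref{eq:inf}. If $\gamma\neq0$, then
$2h=r^k+s^k+(\alpha+\beta)x(r^k-s^k)/\gamma$, and the three identities yield
\begin{align*}
h_r+h_s&=\frac{(k+1)(r^k-s^k)}{\gamma},\\
h_{rs}&=\frac{(k+1)(r^k+s^k)-2h}{\gamma^2}
=\frac{k(r^k+s^k)}{\gamma^2}-\frac{(\alpha+\beta)x(r^k-s^k)}{\gamma^3}.
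\end{align*}
Substituting these into \eqref{eq:inf} gives \eqref{eq:infBT}.
\end{proof}

\end{document}
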